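\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[mathscr]{euscript}
\usepackage{enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\baselineskip=17pt

\title[Monotone risk-sensitive speed control]{Monotone optimal controls for risk-sensitive discounted speed control of jump Markov processes on a general state space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how the optimal control of a risk-sensitive discounted continuous-time Markov decision process depends on the risk parameter. The state space is Borel, the action sets are compact, the data are continuous in the action, the jump intensities are positive, the cost rate is nonnegative and the value is finite. Suppose that actions affect the intensity and the cost, but not the destination of a jump. We prove that the logarithm of the optimal exponential cost is then convex in the risk parameter. As a consequence, there is an optimal control whose intensity at every state is nonincreasing in the risk parameter and nondecreasing in time. No order on the states and no convexity of the data are needed. Conversely, if the convexity holds for all discount rates and all bounded costs, then actions do not affect the destinations. For a Gaussian model with quadratic intensity and logarithmic cost we find the optimal control far from the origin.
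\end{abstract}

\maketitle

\section{INTRODUCTION}
This paper concerns the shape of optimal controls for continuous-time Markov decision processes (CTMDPs) under the criterion $\theta^{-1}\log E[e^{\theta Z}]$. Here $Z$ is the total cost discounted at rate $\alpha$, and $\theta>0$ is the risk parameter. The existence theory for this criterion is well developed. See \cite{GS}, \cite{PP} for bounded rates, \cite{GL} for unbounded rates on a countable space, and \cite{GP}, \cite{GZ} for unbounded rates on a Borel space. The optimal controls have the form $f^*(\theta e^{-\alpha t},x)$, where $f^*$ is a minimizing selector in the Hamilton-Jacobi-Bellman (HJB) equation.

In \cite{GP}, Golui and Pal illustrate their existence theorem by a hunter who moves on the line by Gaussian jumps. His action sets the intensity of the next jump and the running cost, but has no influence on where he lands. We call any CTMDP with this feature a \emph{speed control model}. The theorem of \cite{GP} gives no information on $f^*$ beyond measurability, and the example suggests a question. \emph{Does a more risk-averse hunter move faster or slower?} Either answer is plausible, since a jump exposes him to an uncertain destination and waiting exposes him to an uncertain delay.

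The general results that we know on the dependence on $\theta$ concern finite models in discrete time. There, some optimal discounted control is ultimately stationary (\cite{J}, \cite{BPS}), and on a finite horizon the optimal control is piecewise constant in $\theta$ (\cite{MBGV}). These results do not say in which direction the control changes. Comparisons between degrees of risk aversion have been made for particular problems, such as pricing \cite{FX}, portfolio liquidation \cite{SS} and optimal stopping \cite{BPo}. On the other hand, even in a one-period model, greater risk aversion may raise or lower the effort spent on changing the probability of a loss \cite{DE}.

We show that the answer is ``slower'', whatever the cost and the jump law. Under continuity-compactness conditions, positivity of the intensities and finiteness of the value (Assumptions \ref{A1} and \ref{A2}), we prove the following for speed control models.
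\begin{enumerate}
\item The function $\theta\mapsto\inf_\pi\log E^\pi_x[e^{\theta Z}]$ is convex (Theorem \ref{convex}).
\item There is an optimal control whose intensity at each state is nonincreasing in $\theta$ and nondecreasing in time. At a state with $k$ actions it switches at most $k-1$ times, however large the state space is. Apart from an explicit degenerate case, all optimal history-dependent controls use this same intensity (Theorem \ref{main}).
\item If $Z$ has all exponential moments under every control, then the list of actions used at a nondegenerate state, as $\theta$ runs over $(0,\infty)$, can be read off from the risk-neutral value and a worst-case cost (Theorem \ref{range}).
\end{enumerate}
We also prove a converse: the convexity in (1) holds for all $\alpha$ and all bounded costs only in speed control models. The same is true of the monotonicity in (2) when distinct actions have distinct intensities (Corollary \ref{iff}). The converse uses large values of $\alpha$, and we do not claim it for each fixed $\alpha$. As far as we know, these results are new even for finite state spaces.

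An infimum of convex functions is usually not convex. Here it is, because the attainable discounted costs form a convex set of \emph{random variables} when they are realized on one probability space by a change of clock. Running a process on its own clock is a familiar device for continuous-time bandits (\cite{EK}, \cite{BK}). Our rule for mixing two controls is a pathwise version of the usual rule for mixing occupation measures, as in \cite{GPi}. The usual rule averages expected costs only, which is not enough for a risk-sensitive criterion.

Section 2 introduces the model. Section 3 gives the HJB equation in the form that we need. Convexity is proved in Section 4, monotonicity in Section 5, and the converse in Section 6. Section 7 returns to the hunter.

\section{The control problem}
Let $S$ and $A$ be Borel spaces, and let $K=\{(x,a):x\in S,\ a\in A(x)\}$ be a Borel subset of $S\times A$. The cost rate $c$ is a Borel function on $K$. We write the transition rates as
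\[
q(dy|x,a)=\lambda(x,a)\bigl[p(dy|x,a)-\delta_x(dy)\bigr],
\]
where the \emph{intensity} $\lambda$ is Borel on $K$ and the \emph{jump law} $p$ is a stochastic kernel with $p(\{x\}|x,a)=0$.

\begin{assumption}\label{A1}
For each $x\in S$:
\begin{enumerate}[(i)]
\item $A(x)$ is nonempty and compact;
\item $c(x,\cdot)\ge0$ and $\lambda(x,\cdot)>0$ are continuous on $A(x)$;
\item $\int_S g(y)p(dy|x,\cdot)$ is continuous on $A(x)$ for every bounded Borel $g$.
\end{enumerate}
\end{assumption}

We put $\tau(x):=\max_{a\in A(x)}\lambda(x,a)$. Neither $\tau$ nor $c$ has to be bounded. An absorbing state can be represented by two states with the same cost which jump to each other.

\begin{definition}
The CTMDP is a speed control model if $p(dy|x,a)=P(dy|x)$ does not depend on $a\in A(x)$.
\end{definition}

Let $0=T_0<T_1<\cdots$ be the jump times and $X_0,X_1,\dots$ the successive states. Put $T_\infty=\lim_nT_n$ and $\xi_t=X_n$ on $[T_n,T_{n+1})$. A history-dependent control $\pi$ is a sequence of Borel stochastic kernels $\pi^{(n)}(da|x_0,t_1,x_1,\dots,t_n,x_n,t)$ concentrated on $A(x_n)$, and $\Pi$ is the set of all controls. For $t\in(T_n,T_{n+1}]$, $\pi_t$ denotes $\pi^{(n)}$ evaluated at the observed history. For a function $F$ of the action we write $F(\pi_t)=\int F(a)\pi_t(da)$. Under $P^\pi_x$ we have $X_0=x$, and given the history up to $T_n$ the pair $(T_{n+1},X_{n+1})$ has the law
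\begin{equation}\label{law}
\exp\Bigl(-\int_{T_n}^t\lambda(X_n,\pi_r)dr\Bigr)\int_A\lambda(X_n,a)p(dy|X_n,a)\pi_t(da)\,dt,\qquad t>T_n,
\end{equation}
with $\pi_r$ and $\pi_t$ computed from $\pi^{(n)}$. Every $T_n$ is finite, by Assumption \ref{A1}.

Fix $\alpha>0$, and set $Z_t=\int_0^te^{-\alpha r}c(\xi_r,\pi_r)dr$ and $Z=Z_{T_\infty}$. Thus explosion is allowed, and no cost is paid after it. For $\theta>0$ define
\[
\tilde J_\alpha(\theta,x,\pi)=E^\pi_x[e^{\theta Z}],\qquad
\varphi(\theta,x)=\inf_{\pi\in\Pi}\tilde J_\alpha(\theta,x,\pi),\qquad
\Lambda(\theta,x)=\log\varphi(\theta,x).
\]
The optimal risk-sensitive cost is $\Lambda(\theta,x)/\theta$. A control attaining the infimum is called optimal for $(\theta,x)$. Note that $\varphi\ge1$ and that $\varphi$ is nondecreasing in $\theta$.

\begin{assumption}\label{A2}
There is an interval $\Theta=(0,\bar\theta)$, with $0<\bar\theta\le\infty$, such that $\varphi$ is finite on $\Theta\times S$.
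\end{assumption}

This holds with $\bar\theta=\infty$ if $c$ is bounded. It holds with some $\bar\theta>1$ under the Lyapunov condition \cite[Assumption 2.1]{GP}, by \cite[Proposition 2.1(c)]{GP} applied to $(1+\epsilon)c$ for small $\epsilon$.

We use the following selection theorem \cite[Corollary 1]{BP}. Let $X$ be a Borel space, let $D\subset X\times A$ be Borel with compact sections, and let $F$ be Borel on $D$ and lower semicontinuous on each section. Then the projection of $D$ on $X$ is Borel, and the minimum of $F$ over the section is a Borel function which is attained by a Borel selector.

\section{The HJB equation and characterization of optimal controls}
In this section the jump law may depend on the action. The HJB equation and the optimality of its selectors are known: see \cite{GP} under Lyapunov conditions, and \cite{GZ} for a fixed action set. We include a short proof under our assumptions, because we also need to describe all optimal controls.

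Write $\theta(t)=\theta e^{-\alpha t}$. A \emph{test function} is a Borel function $v:\Theta\times S\to[0,\infty)$ such that each $v(\cdot,x)$ is locally absolutely continuous and bounded near $0$. For such $v$ put
\[
\mathcal Rv(\theta,x,a)=\int_Sv(\theta,y)q(dy|x,a)+\theta c(x,a)v(\theta,x)-\alpha\theta\frac{\partial v}{\partial\theta}(\theta,x).
\]
For each $x$ this is defined for a.e.\ $\theta$, with values in $(-\infty,\infty]$. The exceptional sets do no harm, since each path visits only countably many states.

\begin{lemma}\label{dynkin}
Let Assumption \ref{A1} hold, let $v$ be a test function on any interval $(0,\bar\theta)$, and let $\theta<\bar\theta$. Suppose that $\mathcal Rv(\theta(t),\xi_t,\pi_t)\ge0$ for $P^\pi_x\otimes dt$-a.e.\ $(\omega,t)$ with $t<T_\infty$, or that the same holds with $\le0$. Then, for every $n$,
\begin{equation}\label{dyn}
E^\pi_x\bigl[e^{\theta Z_{T_n}}v(\theta(T_n),X_n)\bigr]=v(\theta,x)+E^\pi_x\int_0^{T_n}e^{\theta Z_t}\mathcal Rv(\theta(t),\xi_t,\pi_t)dt.
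\end{equation}
\end{lemma}
\begin{proof}
Put $\nu_t=\pi^{(0)}(\cdot|x,t)$, $Q_t(dy)=\int_A\lambda(x,a)p(dy|x,a)\nu_t(da)$ and
\[
w(t)=\exp\int_0^t\bigl[\theta(r)c(x,\nu_r)-\lambda(x,\nu_r)\bigr]dr.
\]
For a.e.\ $t$,
\[
\frac{d}{dt}\bigl[w(t)v(\theta(t),x)\bigr]+w(t)\int_Sv(\theta(t),y)Q_t(dy)=w(t)\mathcal Rv(\theta(t),x,\nu_t).
\]
Also $w(t)v(\theta(t),x)\to0$, because $c(x,\cdot)$ is bounded and $\lambda(x,\cdot)$ is bounded away from zero. Integrating over $(0,\infty)$ and using (\ref{law}) gives the case $n=1$. Given the history up to $T_n$, the continuation of $\pi$ is a control started at $X_n$. Applying the case $n=1$ to it with parameter $\theta(T_n)$ gives the induction step.
\end{proof}

\begin{proposition}\label{hjb}
Let Assumptions \ref{A1} and \ref{A2} hold. Then $\varphi$ is a test function, and for each $x$ and a.e.\ $\theta\in\Theta$,
\begin{equation}\label{HJB}
\alpha\theta\frac{\partial\varphi}{\partial\theta}(\theta,x)=\min_{a\in A(x)}\Bigl[\int_S\varphi(\theta,y)q(dy|x,a)+\theta c(x,a)\varphi(\theta,x)\Bigr].
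\end{equation}
Let $A^*(\theta,x)$ be the set of minimizers on the right. A control $\pi$ is optimal for $(\theta,x)\in\Theta\times S$ if and only if, $P^\pi_x$-a.s., $\pi_t(A^*(\theta(t),\xi_t))=1$ for a.e.\ $t<T_\infty$.
\end{proposition}
\begin{proof}
For a Borel function $u$ with $1\le u\le\varphi$ define
\begin{align*}
\mathcal Gu(\theta,x,a)&=\lambda(x,a)\int_Su(\theta,y)p(dy|x,a)+[\tau(x)-\lambda(x,a)+\theta c(x,a)]u(\theta,x),\\
\mathcal Tu(\theta,x)&=\int_0^\infty e^{-\tau(x)t}\min_{a\in A(x)}\mathcal Gu(\theta(t),x,a)\,dt.
\end{align*}
The function $\mathcal Gu$ is lower semicontinuous in $a$, so $\mathcal Tu$ is Borel. Clearly $\mathcal T$ is monotone and $\mathcal Tu\ge1$.

We claim that $\mathcal Tu\le\varphi$. Take $\pi$ with $\tilde J_\alpha(\theta,x,\pi)<\infty$, and use the notation of the previous proof. Conditioning on the first jump gives $\tilde J_\alpha(\theta,x,\pi)=\int_0^\infty w(t)b(t)dt$, where
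\[
b(t)=\int_S\tilde J_\alpha(\theta(t),y,\pi^{t,y})Q_t(dy)\ge\int_Su(\theta(t),y)Q_t(dy)
\]
and $\pi^{t,y}$ is the continuation of $\pi$ after a first jump to $y$ at time $t$. Similarly, $j(t)=w(t)^{-1}\int_t^\infty w(r)b(r)dr$ is the cost, with parameter $\theta(t)$, of the continuation of $\pi$ when no jump has occurred by time $t$. Hence $j(t)\ge u(\theta(t),x)$, and for a.e.\ $t$,
\begin{align*}
-\frac d{dt}\bigl[e^{-\tau(x)t}j(t)\bigr]&=e^{-\tau(x)t}\bigl\{b(t)+[\tau(x)-\lambda(x,\nu_t)+\theta(t)c(x,\nu_t)]j(t)\bigr\}\\
&\ge e^{-\tau(x)t}\min_a\mathcal Gu(\theta(t),x,a).
\end{align*}
Integration gives $\tilde J_\alpha(\theta,x,\pi)=j(0)\ge\mathcal Tu(\theta,x)$, which proves the claim.

It follows that $\mathcal T^n1$ increases to a Borel function $u$ with $1\le u\le\varphi$. Minima over a compact set commute with increasing limits of lower semicontinuous functions, so $u=\mathcal Tu$. In other words,
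\[
u(\theta,x)=\frac1\alpha\theta^{-\tau(x)/\alpha}\int_0^\theta s^{\tau(x)/\alpha-1}\min_a\mathcal Gu(s,x,a)ds.
\]
Thus $u$ is a test function and $\min_a\mathcal Ru=0$ for a.e.\ $\theta$. Apply (\ref{dyn}) to $u$ and any $\pi$. Since $1\le u\le\varphi$, the left side lies between $E^\pi_x[e^{\theta Z_{T_n}}]$ and $\tilde J_\alpha(\theta,x,\pi)$. Letting $n\to\infty$, we obtain
\begin{equation}\label{gap}
\tilde J_\alpha(\theta,x,\pi)=u(\theta,x)+E^\pi_x\int_0^{T_\infty}e^{\theta Z_t}\mathcal Ru(\theta(t),\xi_t,\pi_t)dt.
\end{equation}
If $f$ is a Borel minimizer of $\mathcal Gu$, the last term vanishes for the control $f(\theta(t),\xi_{t-})$. Hence $u=\varphi$, and the characterization of optimal controls follows from (\ref{gap}).
\end{proof}

\section{The convexity of the set of discounted costs}
Consider a speed control model satisfying Assumption \ref{A1}, and fix $x\in S$. Let $(Y_n)$ be a Markov chain with kernel $P$ and $Y_0=x$. Let $U_1<U_2<\cdots$ be the points of an independent Poisson process of rate one. Put $U_0=0$ and $Y(s)=Y_n$ on $[U_n,U_{n+1})$. The process $Y(\cdot)$ is uncontrolled, and we call $s$ the internal time.

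An \emph{internal control} $\mu$ is a sequence of Borel stochastic kernels
\[
\mu^{(n)}(da|y_0,u_1,y_1,\dots,u_n,y_n,s)
\]
concentrated on $A(y_n)$. For $s\in(U_n,U_{n+1}]$, $\mu_s$ denotes $\mu^{(n)}$ evaluated at the history of $Y(\cdot)$. Define
\begin{gather}
t^\mu(s)=\int_0^s\int_A\frac{\mu_r(da)}{\lambda(Y(r),a)}dr,\qquad D^\mu(s)=e^{-\alpha t^\mu(s)},\nonumber\\
Z^\mu=\int_0^\infty\int_A\frac{c(Y(s),a)}{\lambda(Y(s),a)}D^\mu(s)\mu_s(da)\,ds.\label{Zmu}
\end{gather}

\begin{lemma}\label{clock}
For every $\pi\in\Pi$ there is an internal control $\mu$, and for every internal control $\mu$ there is $\pi\in\Pi$, such that $\bigl((t^\mu(U_n),Y_n)_{n\ge0},Z^\mu\bigr)$ has the law of $\bigl((T_n,X_n)_{n\ge0},Z\bigr)$ under $P^\pi_x$.
\end{lemma}
\begin{proof}
Given $\pi$, put $X_n=Y_n$ and define $T_{n+1}$ recursively by
\[
\int_{T_n}^{T_{n+1}}\lambda(Y_n,\pi_t)dt=U_{n+1}-U_n.
\]
The integrand lies between two positive numbers depending only on $Y_n$, so this determines $T_{n+1}$. Because the jump law does not depend on the action, the sequence $(T_n,X_n)$ obeys (\ref{law}).

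Let $t(\cdot):[0,\infty)\to[0,T_\infty)$ be the inverse of $t\mapsto\int_0^t\lambda(\xi_r,\pi_r)dr$. It is locally bi-Lipschitz, and $t(U_n)=T_n$. On $(U_n,U_{n+1}]$ it is a Borel function of $(Y_0,U_1,\dots,U_n,Y_n,s)$. Therefore
\begin{equation}\label{corr}
\mu_s(da)=\frac{\lambda(Y_n,a)\pi_{t(s)}(da)}{\lambda(Y_n,\pi_{t(s)})},\qquad s\in(U_n,U_{n+1}],
\end{equation}
defines an internal control. For a.e.\ $s$ in this interval,
\[
t'(s)=\frac1{\lambda(Y_n,\pi_{t(s)})}=\int_A\frac{\mu_s(da)}{\lambda(Y_n,a)},\qquad
c(Y_n,\pi_{t(s)})t'(s)=\int_A\frac{c(Y_n,a)}{\lambda(Y_n,a)}\mu_s(da).
\]
Hence $t(\cdot)=t^\mu$, and $Z=Z^\mu$ by a change of variable.

Conversely, given $\mu$, put $T_n=t^\mu(U_n)$. For $s\in(U_n,U_{n+1}]$ let $\pi_{t^\mu(s)}$ be the probability measure proportional to $\mu_s(da)/\lambda(Y_n,a)$. Given $(Y_0,U_1,\dots,U_n,Y_n)$, the kernel $\mu^{(n)}$ determines an increasing homeomorphism of $[U_n,\infty)$ onto $[T_n,\infty)$ which agrees with $t^\mu$ up to $U_{n+1}$. Inverting these maps one after another, we see that $U_1,\dots,U_n$ and $s$ are Borel functions of $(Y_0,T_1,\dots,T_n,Y_n)$ and $t=t^\mu(s)$. So $\pi\in\Pi$, and the first construction applied to $\pi$ returns $\mu$.
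\end{proof}

\begin{thm}\label{convex}
Consider a speed control model satisfying Assumption \ref{A1}, and let $x\in S$.
\begin{enumerate}
\item For any internal controls $\mu^1,\mu^2$ and any $\epsilon_1,\epsilon_2>0$ with $\epsilon_1+\epsilon_2=1$, there is an internal control $\mu$ such that $Z^\mu=\epsilon_1Z^{\mu^1}+\epsilon_2Z^{\mu^2}$ a.s.
\item The function $\Lambda(\cdot,x):(0,\infty)\to[0,\infty]$ is convex.
\end{enumerate}
\end{thm}
\begin{proof}
(1) For any internal control, $D^\mu$ is the unique locally absolutely continuous solution of the linear equation
\begin{equation}\label{lin}
D'(s)=-\alpha\int_A\frac{D(s)\mu_s(da)}{\lambda(Y(s),a)},\qquad D(0)=1.
\end{equation}
Define
\[
D=\epsilon_1D^{\mu^1}+\epsilon_2D^{\mu^2},\qquad
\mu_s=\frac{\epsilon_1D^{\mu^1}(s)\mu^1_s+\epsilon_2D^{\mu^2}(s)\mu^2_s}{D(s)}.
\]
On $(U_n,U_{n+1}]$ both $D^{\mu^i}(s)$ are positive Borel functions of $(Y_0,U_1,\dots,U_n,Y_n,s)$. Thus $\mu$ is an internal control. Adding the equations (\ref{lin}) for $\mu^1$ and $\mu^2$ with weights $\epsilon_1,\epsilon_2$ shows that $D$ solves (\ref{lin}) for $\mu$. So $D=D^\mu$. The integral (\ref{Zmu}) is linear in the measure $D^\mu(s)\mu_s(da)$, and (1) follows.

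(2) Let $\theta=r_1\theta_1+r_2\theta_2$, where $\theta_i,r_i>0$ and $r_1+r_2=1$. Given $\mu^1,\mu^2$, apply (1) with $\epsilon_i=r_i\theta_i/\theta$. By Lemma \ref{clock} and H\"older's inequality,
\[
\varphi(\theta,x)\le E\bigl[e^{r_1\theta_1Z^{\mu^1}+r_2\theta_2Z^{\mu^2}}\bigr]\le\bigl(Ee^{\theta_1Z^{\mu^1}}\bigr)^{r_1}\bigl(Ee^{\theta_2Z^{\mu^2}}\bigr)^{r_2}.
\]
Now take the infimum over $\mu^1$ and $\mu^2$, and use Lemma \ref{clock} again.
\end{proof}

\begin{remark}
Part (1) does not involve the exponential function. The same choice of weights shows that $(z,\theta)\mapsto\inf_\pi E^\pi_x[\Phi(z+\theta Z)]$ is convex on $\mathbb R\times(0,\infty)$ for every nondecreasing convex $\Phi\ge0$. In particular $z+\epsilon^{-1}\inf_\pi E^\pi_x[(Z-z)^+]$ is convex in $z$. For $0<\epsilon<1$, its infimum over $z$ is the optimal conditional value-at-risk, by the formula in \cite{RU}.
\end{remark}

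\section{The monotonicity of optimal control}
For a speed control model define
\[
h_x(z)=\min_{a\in A(x)}[c(x,a)+z\lambda(x,a)],\qquad
m(\theta,x)=\frac1\theta\Bigl(\frac{\int_S\varphi(\theta,y)P(dy|x)}{\varphi(\theta,x)}-1\Bigr).
\]
One may think of $m(\theta,x)$ as the price of one jump from $x$. Since $\lambda(x,\cdot)$ is bounded and bounded away from zero, $h_x$ is an increasing homeomorphism of $\mathbb R$. Put $\underline c(x)=h_x(0)=\min_ac(x,a)$. We call $x$ \emph{degenerate} if the chain $(Y_n)$ started at $x$ satisfies $\underline c(Y_n)=\underline c(x)$ a.s.\ for every $n$.

\begin{lemma}\label{price}
Consider a speed control model satisfying Assumptions \ref{A1} and \ref{A2}. For each $x$ we have $\Lambda(\cdot,x)\in C^1(\Theta)$, and for all $\theta\in\Theta$,
\begin{equation}\label{key}
\alpha\frac{\partial\Lambda}{\partial\theta}(\theta,x)=h_x(m(\theta,x)),\qquad
A^*(\theta,x)=\operatorname*{arg\,min}_{a\in A(x)}[c(x,a)+m(\theta,x)\lambda(x,a)].
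\end{equation}
The function $m(\cdot,x)$ is continuous and nondecreasing. It is strictly increasing if $x$ is nondegenerate.
\end{lemma}
\begin{proof}
Since $\lambda>0$, equation (\ref{HJB}) shows that $\int\varphi(\theta,y)P(dy|x)$ is finite for a.e.\ $\theta\in\Theta$. The integrand is continuous and nondecreasing in $\theta$. So the integral is finite on all of $\Theta$, and it is continuous by dominated convergence. Dividing (\ref{HJB}) by $\theta\varphi(\theta,x)$ gives (\ref{key}). The first equation holds everywhere because its right side is continuous. By Theorem \ref{convex}, $m=h_x^{-1}(\alpha\,\partial\Lambda/\partial\theta)$ is nondecreasing.

Suppose that $m(\cdot,x)$ is constant on $I=[\theta_1,\theta_2]$, where $\theta_1<\theta_2$. Then $\Lambda(\cdot,x)$ is affine on $I$, with slope $\gamma$ say. Let $G$ be the Borel set of states $y$ for which $\Lambda(\cdot,y)$ is affine on $I$ with slope $\gamma$. Take $y\in G$. By (\ref{key}), $m(\cdot,y)$ equals a constant $m_0$ on $I$, and
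\[
\log\int_Se^{\Lambda(\theta,z)}P(dz|y)=\Lambda(\theta,y)+\log(1+\theta m_0),\qquad\theta\in I.
\]
The left side is convex, by Theorem \ref{convex} and H\"older's inequality. The right side is strictly concave unless $m_0=0$. Hence $m_0=0$ and $\underline c(y)=\alpha\gamma$.

Moreover, the convex functions $g_z(\theta)=e^{\Lambda(\theta,z)-\gamma\theta}$ have a $P(dz|y)$-integral which is constant on $I$. Comparing the midpoint of $I$ with its endpoints, we find that $g_z$ is affine on $I$ for a.e.\ $z$. A positive affine function with a convex logarithm is constant. Thus $P(G|y)=1$. Since $x\in G$, the chain stays in $G$ a.s., and $x$ is degenerate.
\end{proof}

We can now prove the main result. Put
\[
\lambda^*(\theta,x)=\min\{\lambda(x,a):a\in A^*(\theta,x)\}.
\]

\begin{thm}\label{main}
Consider a speed control model satisfying Assumptions \ref{A1} and \ref{A2}.
\begin{enumerate}
\item For every $x$, the function $\lambda^*(\cdot,x)$ is nonincreasing on $\Theta$. There is a Borel selector $f^*$ of $A^*$ with $\lambda(x,f^*(\theta,x))=\lambda^*(\theta,x)$, such that every set $\{\theta:f^*(\theta,x)=a\}$ is an interval.
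\item For $\theta\in\Theta$, the deterministic Markov control $\hat f_\theta(t,x)=f^*(\theta e^{-\alpha t},x)$ is optimal for all initial states. At each state its intensity is nondecreasing in $t$. At a state with $k$ actions it changes action at most $k-1$ times on $[0,\infty)$.
\item Let $\pi\in\Pi$ be optimal for $(\theta,x)\in\Theta\times S$. Then $P^\pi_x$-a.s., for a.e.\ $t<T_\infty$ at which $\xi_t$ is nondegenerate, $\pi_t$ is concentrated on actions with the same intensity and cost as $\hat f_\theta(t,\xi_t)$.
\item Let $\theta_1<\theta_2$ lie in $\Theta$. Realize the processes controlled by $\hat f_{\theta_1}$ and $\hat f_{\theta_2}$ from the same $(Y_n,U_n)$, as in Lemma \ref{clock}, and let $T^1_n,T^2_n$ be their jump times. Then $T^2_n-T^1_n$ is nondecreasing in $n$, and
\[
0\le T^2_n-T^1_n\le\frac1\alpha\log\frac{\theta_2}{\theta_1}\qquad\text{for all }n.
\]
\end{enumerate}
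\end{thm}
\begin{proof}
We use the usual exchange argument for parametric minimization (see \cite{T}). If $a_i$ minimizes $c(x,a)+z_i\lambda(x,a)$ for $i=1,2$, then adding the two optimality inequalities gives
\begin{equation}\label{exch}
(z_2-z_1)[\lambda(x,a_2)-\lambda(x,a_1)]\le0.
\end{equation}
Let $\theta_1<\theta_2$. By Lemma \ref{price}, either $m(\theta_1,x)=m(\theta_2,x)$ and the two sets $A^*$ coincide, or $m(\theta_1,x)<m(\theta_2,x)$ and (\ref{exch}) applies. In both cases $\lambda^*(\theta_2,x)\le\lambda^*(\theta_1,x)$.

By the selection theorem, $\lambda^*$ is Borel, and there is a Borel map $\phi(x,l)$ which picks a cheapest action in $\{a\in A(x):\lambda(x,a)=l\}$ whenever this set is nonempty. Put $f^*(\theta,x)=\phi(x,\lambda^*(\theta,x))$. This action lies in $A^*(\theta,x)$ by (\ref{key}). The nonempty level sets of $f^*(\cdot,x)$ are level sets of the monotone function $\lambda^*(\cdot,x)$. This proves (1), and (2) follows from (1) and Proposition \ref{hjb}.

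If $y$ is nondegenerate, then $m(\cdot,y)$ is strictly increasing. So (\ref{exch}) gives
\[
\lambda^*(\theta,y)\le\lambda(y,a)\le\lambda^*(\theta-,y)\qquad\text{for all }a\in A^*(\theta,y).
\]
Hence, for all but countably many $\theta$, the actions in $A^*(\theta,y)$ have the same intensity, and then by (\ref{key}) the same cost. Now (3) follows from Proposition \ref{hjb}.

For (4), let $t_i(s)$ be the real time that corresponds to internal time $s$ under $\hat f_{\theta_i}$. Then
\[
t_i'(s)=1/\lambda^*\bigl(\theta_ie^{-\alpha t_i(s)},Y(s)\bigr)\quad\text{a.e.},\qquad t_i(0)=0.
\]
Put $d=t_2-t_1$ and $\bar d=\alpha^{-1}\log(\theta_2/\theta_1)$. The inequality $d\le\bar d$ is equivalent to $\theta_2e^{-\alpha t_2}\ge\theta_1e^{-\alpha t_1}$. By (1), $d'\le0$ a.e.\ on $\{d>\bar d\}$, and $d'\ge0$ a.e.\ on $\{d\le\bar d\}$. The first fact and $d(0)=0$ give $d\le\bar d$ everywhere. The second then shows that $d$ is nondecreasing. Finally, $d(U_n)=T^2_n-T^1_n$.
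\end{proof}

Part (4) says that every sojourn of the more risk-averse controller is at least as long, and yet his total delay stays bounded.

Next we find the range of $m(\cdot,x)$. Let $J_0(x)=\inf_\pi E^\pi_x[Z]$ be the risk-neutral value, and let
\[
c^\sharp(x)=\operatorname{ess\,sup}\,\sup_{n\ge0}\underline c(Y_n),\qquad Y_0=x.
\]

\begin{thm}\label{range}
Consider a speed control model satisfying Assumption \ref{A1}, in which $\tilde J_\alpha(\theta,y,\pi)<\infty$ for all $\theta>0$, $y\in S$ and $\pi\in\Pi$. If $x$ is nondegenerate, then $m(\cdot,x)$ is an increasing homeomorphism of $(0,\infty)$ onto
\[
\bigl(h_x^{-1}(\alpha J_0(x)),\ h_x^{-1}(c^\sharp(x))\bigr),\qquad\text{where }h_x^{-1}(\infty)=\infty.
\]
Thus an action lies in $A^*(\theta,x)$ for some $\theta>0$ if and only if it minimizes $c(x,\cdot)+z\lambda(x,\cdot)$ for some $z$ in this interval.
\end{thm}
\begin{proof}
By Lemma \ref{price} it suffices to find the limits of $\partial\Lambda/\partial\theta$ at $0$ and $\infty$. For every $\pi$, Jensen's inequality gives
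\[
J_0(x)\le\Lambda(\theta,x)/\theta\le\theta^{-1}\log E^\pi_x[e^{\theta Z}],
\]
and the right side tends to $E^\pi_x[Z]$ as $\theta\downarrow0$. Hence $\Lambda(\theta,x)/\theta\to J_0(x)$, and by convexity the derivative has the same limit.

For $y\in S$, let $\gamma(y)\in[0,\infty]$ be the common limit of $\partial\Lambda/\partial\theta$ and $\Lambda(\theta,y)/\theta$ as $\theta\to\infty$. Always choosing a cheapest action shows that $\alpha\gamma(x)\le c^\sharp(x)$. For the reverse inequality we may assume that $\gamma(x)<\infty$. Since $m(\theta,y)>-1/\theta$, (\ref{key}) gives $\alpha\gamma(y)\ge\underline c(y)$ for every $y$. If $\gamma(y)<\infty$, then $m(\cdot,y)$ is bounded above, so
\[
\limsup_{\theta\to\infty}\int_S\theta^{-1}e^{\Lambda(\theta,z)-\Lambda(\theta,y)}P(dz|y)<\infty.
\]
By Fatou's lemma, $\gamma(z)\le\gamma(y)$ for $P(\cdot|y)$-a.e.\ $z$. Induction now gives $\underline c(Y_n)\le\alpha\gamma(Y_n)\le\alpha\gamma(x)$ a.s.\ for all $n$. Thus $\alpha\gamma(x)=c^\sharp(x)$.
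\end{proof}

\begin{remark}\label{index}
In Theorem \ref{range}, suppose that $c(x,a)=c(x)$. Then there is a threshold $\theta^*(x)\in[0,\infty]$ such that $A^*(\theta,x)$ consists of the fastest actions for $\theta<\theta^*(x)$ and of the slowest actions for $\theta>\theta^*(x)$. The threshold is positive if and only if $\alpha J_0(x)<c(x)$. It is finite if and only if $c(x)<c^\sharp(x)$.
\end{remark}

\begin{remark}
The bound $k-1$ in Theorem \ref{main} is attained. Let $S=\{0,1\}$, $A(0)=\{1,\dots,k\}$, $\lambda(0,j)=j$ and $c(0,j)=(k-j)^2$. Give state $1$ a single action, with intensity $N^2$ and cost $N$. Then $h_0(0)=0$, $\alpha J_0(0)\le k/N$ and $c^\sharp(0)=N$. Action $j$ is the only minimizer for $z=2(k-j)+\frac12$, and for large $N$ all these numbers lie in the interval of Theorem \ref{range}. So $\hat f_\theta(\cdot,0)$ uses all $k$ actions when $\theta$ is large.
\end{remark}

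\section{The necessity of an uncontrolled jump law}
We now show that any dependence of the jump law on the action, even at a single state, destroys the convexity for a suitable cost and discount rate. In this section the transition rates are fixed and satisfy Assumption \ref{A1}. By a bounded cost we mean a bounded Borel $c\ge0$ which is continuous in the action.

\begin{thm}\label{converse}
Suppose that $p(\cdot|x_0,a)$ is not constant in $a\in A(x_0)$, for some $x_0\in S$.
\begin{enumerate}
\item For every sufficiently large $\alpha$ there is a bounded cost for which $\Lambda(\cdot,x_0)$ is not convex on $(0,1)$.
\item Suppose that $\lambda(x_0,\cdot)$ is not constant either. Then there are a number $l$ and intervals $I_-\subset(0,\frac12)$ and $I_+\subset(\frac12,1)$ of positive length with the following property. For every sufficiently large $\alpha$ there is a bounded cost for which all actions in $A^*(\theta,x_0)$ have intensity less than $l$ when $\theta\in I_-$, and greater than $l$ when $\theta\in I_+$.
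\end{enumerate}
\end{thm}
\begin{proof}
Step 1. We construct the cost. Write $\lambda(a)=\lambda(x_0,a)$, and choose $a_1,a_2\in A(x_0)$ with different jump laws. In case (2) we can also arrange that $\lambda(a_1)<\lambda(a_2)$. Indeed, if the two intensities are equal, take a third action with another intensity; its jump law differs from at least one of the first two.

Choose a Borel set $B\subset S\setminus\{x_0\}$ such that $b(a):=p(B|x_0,a)$ satisfies $b(a_1)>b(a_2)$. Let $d(a)$ be the distance from $a$ to $\{a_1,a_2\}$, and define the continuous functions
\begin{gather*}
\omega(a)=\frac{1+d(a)}{1+b(a)(\sqrt e-1)},\qquad\beta(a)=\frac{b(a)}{1+b(a)(\sqrt e-1)},\\
\Gamma(\theta,a)=\omega(a)[1+b(a)(e^\theta-1)]=(1+d(a))[1+\beta(a)(e^\theta-\sqrt e)].
\end{gather*}
Let $G(\theta)=\min_a\Gamma(\theta,a)$. Note that $\beta(a_1)>\beta(a_2)$, and that $\Gamma(\frac12,\cdot)$ is minimal exactly at $a_1$ and $a_2$. Put
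\[
\hat c(y,a)=\alpha I_B(y)\quad(y\ne x_0),\qquad\hat c(x_0,a)=-\alpha^2\lambda(a)/\omega(a).
\]
Our cost is $c=L+\hat c$, where $L=\alpha^2\max_a\lambda(a)/\omega(a)$. The function $u=e^{-\theta L/\alpha}\varphi$ satisfies (\ref{HJB}) with $\hat c$ in place of $c$, and the minimizers are unchanged.

Step 2. We find the limit of $u$ away from $x_0$ as $\alpha\to\infty$. We have $u(\theta,y)=\inf_\pi E^\pi_y[e^{\theta\hat Z}]$, where $\hat Z=Z-L/\alpha$ is the discounted integral of a rate equal to $\hat c$ before $T_\infty$ and to $-L$ afterwards. In particular $\hat Z\le1$. Let $y\ne x_0$. On $\{T_1>\alpha^{-1/2}\}$ we have $|\hat Z-I_B(y)|\le(1+L/\alpha)e^{-\sqrt\alpha}$. Hence, for $\theta\le1$,
\[
\bigl|u(\theta,y)-e^{\theta I_B(y)}\bigr|\le e\min\{1,\tau(y)\alpha^{-1/2}\}+e(1+L/\alpha)e^{-\sqrt\alpha}.
\]
The $p(dy|x_0,a)$-integral of the first term on the right is continuous in $a$ and decreases to zero. By Dini's theorem,
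\[
H_\alpha(\theta,a):=\int_Su(\theta,y)p(dy|x_0,a)\longrightarrow1+b(a)(e^\theta-1)
\]
uniformly on $(0,1]\times A(x_0)$.

Step 3. We find the limit at $x_0$. For $v_\alpha=\alpha^2u(\cdot,x_0)$, the HJB equation reads
\begin{equation}\label{fast}
v_\alpha'(\theta)=\alpha\min_an_\alpha(\theta,a)[\Gamma_\alpha(\theta,a)-v_\alpha(\theta)]\quad\text{a.e.},
\end{equation}
where
\[
n_\alpha(\theta,a)=\frac{\lambda(a)}{\omega(a)}+\frac{\lambda(a)}{\theta\alpha^2},\qquad
\Gamma_\alpha(\theta,a)=\frac{H_\alpha(\theta,a)}{\alpha^{-2}+\theta/\omega(a)}.
\]
On $[\frac14,1]\times A(x_0)$ we have $n_\alpha\to\lambda/\omega$ and $\Gamma_\alpha\to\Gamma/\theta$ uniformly. Also $0<n_-\le n_\alpha\le n_+$ there for $\alpha\ge1$, with constants $n_\pm$. Hence (\ref{fast}) can be written as $v_\alpha'=\alpha N_\alpha(G_\alpha-v_\alpha)$, where $G_\alpha=\min_a\Gamma_\alpha$ and $N_\alpha$ is measurable with values in $[n_-,n_+]$. Therefore
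\[
v_\alpha(\theta)=v_\alpha(\tfrac14)e^{-\alpha\int_{1/4}^\theta N_\alpha}+\int_{1/4}^\theta\alpha N_\alpha(s)e^{-\alpha\int_s^\theta N_\alpha}G_\alpha(s)ds.
\]
We have $0\le v_\alpha(\frac14)\le e\alpha^2$, and $G_\alpha(s)\to G(s)/s$ uniformly, with a continuous limit. It follows that $v_\alpha(\theta)\to G(\theta)/\theta$ uniformly on $[\frac13,1]$.

Step 4. If $\Lambda(\cdot,x_0)$ were convex on $(0,1)$ for arbitrarily large $\alpha$, then $\log(G(\theta)/\theta)$ would be convex on $(\frac13,1)$. The two smooth functions $\log(\Gamma(\theta,a_i)/\theta)$ touch it from above at $\theta=\frac12$. Any subgradient at that point must equal both of their derivatives. These derivatives differ, because $\beta(a_1)\ne\beta(a_2)$. This proves (1).

For (2), let $l=\frac12(\lambda(a_1)+\lambda(a_2))$. If $a$ minimizes $\Gamma(\theta,\cdot)$, then
\[
1+\beta(a)(e^\theta-\sqrt e)\le\Gamma(\theta,a)\le1+\beta(a_i)(e^\theta-\sqrt e),\qquad i=1,2.
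\]
Thus $\beta(a)\ge\beta(a_1)$ if $\theta<\frac12$, and $\beta(a)\le\beta(a_2)$ if $\theta>\frac12$. As $\theta\to\frac12$, minimizers can accumulate only at $a_1$ and $a_2$. So they tend to $a_1$ as $\theta\uparrow\frac12$, and to $a_2$ as $\theta\downarrow\frac12$.

We can therefore choose compact intervals $I_-\subset(\frac13,\frac12)$ and $I_+\subset(\frac12,1)$ of positive length such that $\Gamma-G$ is positive on the compact set
\[
(I_-\times\{\lambda\ge l\})\cup(I_+\times\{\lambda\le l\}).
\]
The expression minimized in (\ref{fast}) converges uniformly to $\lambda(\Gamma-G)/(\omega\theta)$. This limit has minimum zero for each $\theta$, and it is bounded away from zero on the set above. So for large $\alpha$ that set contains no minimizer, which proves (2).
\end{proof}

In case (2), Proposition \ref{hjb} shows that every control which is optimal for $(1,x_0)$ lowers its intensity during the first sojourn with positive probability. Theorems \ref{convex}, \ref{main} and \ref{converse} together give the following characterization.

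\begin{corollary}\label{iff}
For transition rates satisfying Assumption \ref{A1}, the following are equivalent.
\begin{enumerate}[(i)]
\item The jump law does not depend on the action.
\item For every $\alpha>0$, every bounded cost and every $x$, the function $\Lambda(\cdot,x)$ is convex on $(0,1)$.
\end{enumerate}
If distinct actions at the same state always have distinct intensities, they are also equivalent to the following.
\begin{enumerate}
\item[(iii)] For every $\alpha>0$ and every bounded cost, (\ref{HJB}) has a minimizing selector whose intensity at each state is nonincreasing in $\theta\in(0,1)$.
\end{enumerate}
\end{corollary}

\section{Application and example}
The hunter of \cite[Example 6.1]{GP} has $S=\mathbb R$ and $P(\cdot|x)=N(x,\sigma^2)$. Theorem \ref{main} applies to him under the hypotheses made there. Those hypotheses allow the intensity to grow like $1+x^2$ and the cost like $\log(1+x^2)$, with restrictions on the constants. We treat exactly this growth, with arbitrary constants.

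\begin{example}\label{hunter}
Put $V(x)=1+x^2$, and let $A(x)=A$ be a nonempty compact subset of $(0,\infty)$. Let $\chi\ge0$ be continuous on $A$, let $\alpha,\rho,\sigma>0$, and set
\[
P(\cdot|x)=N(x,\sigma^2),\qquad\lambda(x,a)=aV(x),\qquad c(x,a)=\rho\log V(x)+\chi(a).
\]
\end{example}

\begin{proposition}
Example \ref{hunter} satisfies the hypotheses of Theorem \ref{range}, and no state is degenerate. For every $\theta>0$,
\begin{equation}\label{far}
\lim_{|x|\to\infty}V(x)m(\theta,x)=\eta(\theta):=\frac{\sigma^2\rho}{\alpha}\Bigl(\frac{2\rho\theta}\alpha-1\Bigr).
\end{equation}
Hence, as $|x|\to\infty$, every limit point of actions in $A^*(\theta,x)$ minimizes $\chi(a)+a\eta(\theta)$. If $\chi=0$, there is a finite threshold $\theta^*(x)$ such that the optimal action at time $t$ is $\min A$ when $\theta e^{-\alpha t}>\theta^*(x)$ and $\max A$ when $\theta e^{-\alpha t}<\theta^*(x)$, and
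\[
\lim_{|x|\to\infty}\theta^*(x)=\frac\alpha{2\rho}.
\]
\end{proposition}
\begin{proof}
Assumption \ref{A1} clearly holds, and $c^\sharp\equiv\infty$, so no state is degenerate. Put $\bar a=\max A$, $\kappa=2\rho/\alpha$, and
\[
h(z)=\min_{a\in A}[\chi(a)+az],\qquad g(\theta)=\frac1\alpha\int_0^\theta h(\eta(s))ds.
\]
Fix $N>0$, and let $0<\theta<N$. Below, constants may depend on $N$ and the model, but not on $\theta$, $x$ or $\beta$.

Step 1. For $0<\beta\le\frac12$ put $\ell_0=\frac\kappa2\log V$ and $\ell_\pm=\ell_0\pm\beta^{-1}V^{-\beta}$. For $j=1,2,3$, the $j$-th derivative of $\beta^{-1}V^{-\beta}$ is $O(V^{-\beta-j/2})$. So each $\ell\in\{\ell_0,\ell_+,\ell_-\}$ satisfies
\[
\ell^{(j)}=O(V^{-j/2}),\qquad V(\ell')^2=\kappa^2+O(V^{-\beta}),\qquad V\ell''=-\kappa+O(V^{-\beta}).
\]
For $F=e^{\theta\ell}$ we have $F''=\theta[\ell''+\theta(\ell')^2]F$ and $|F'''|\le C\theta V^{-3/2}F$. We also have $F(y)\le F(x)e^{C|y-x|}$ and $V(x)\le2V(y)(1+|y-x|^2)$. Taylor's formula under the Gaussian integral therefore gives
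\begin{equation}\label{taylor}
\Bigl|\frac{V(x)}\theta\Bigl(\frac{\int F(y)P(dy|x)}{F(x)}-1\Bigr)-\eta(\theta)\Bigr|\le C_1V(x)^{-\beta}.
\end{equation}

Step 2. Fix $\beta$ so small that $\alpha/\beta\ge\bar aC_1$, and consider the test functions
\[
v_0=e^{\theta(L+\ell_0)},\qquad v_\pm=e^{g(\theta)+\theta\ell_\pm}.
\]
Recall that $\alpha\ell_0=\rho\log V$. If $L>0$ is large, (\ref{taylor}) gives $\mathcal Rv_0\le0$ for all actions. Since $v_0\ge1$, Lemma \ref{dynkin} yields $\tilde J_\alpha(\theta,x,\pi)\le v_0(\theta,x)$ for every $\pi$. As $N$ is arbitrary, the hypotheses of Theorem \ref{range} hold. Again by (\ref{taylor}),
\[
\Bigl|\frac{\mathcal Rv_\pm}{\theta v_\pm}-\bigl[\chi(a)+a\eta(\theta)-h(\eta(\theta))\bigr]\pm\frac\alpha\beta V^{-\beta}\Bigr|\le\bar aC_1V^{-\beta}.
\]
Thus $\mathcal Rv_-\ge0$ for all actions, and $\mathcal Rv_+\le0$ for a Borel minimizer $a(\theta)$ of $\chi(a)+a\eta(\theta)$.

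Step 3. We claim that for $\theta<N/2$ and every $\pi$,
\begin{equation}\label{limit}
E^\pi_x\bigl[e^{\theta Z_{T_n}}v_\pm(\theta(T_n),X_n)\bigr]\longrightarrow\tilde J_\alpha(\theta,x,\pi).
\end{equation}
In the construction of Lemma \ref{clock} we have $T_{n+1}-T_n\ge(U_{n+1}-U_n)/(\bar aV(Y_n))$. The Gaussian walk visits $[-1,1]$ infinitely often, so $T_n\to\infty$ a.s.

Put $\rho_0=\bar a\sigma^2$. Lemma \ref{dynkin}, with zero cost and $v=\theta^{\rho_0/\alpha}V$, gives $E^\pi_x[e^{-\rho_0T_n}V(X_n)]\le V(x)$. Hence
\[
0\le e^{-\alpha T_n}\log V(X_n)\le e^{-\alpha T_n}\bigl[\rho_0T_n+e^{-\rho_0T_n}V(X_n)\bigr]\longrightarrow0
\]
in probability, and so $v_\pm(\theta(T_n),X_n)\to1$ in probability. The ratio $v_\pm(s,y)^2/v_0(2s,y)$ is bounded for $s<N/2$. Lemma \ref{dynkin}, applied to $v_0$ with parameter $2\theta$, then shows that the random variables in (\ref{limit}) are bounded in $L^2$. This proves (\ref{limit}).

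Step 4. Apply Lemma \ref{dynkin} and (\ref{limit}) to $v_-$ with an arbitrary control, and to $v_+$ with the control $a(\theta(t))$. We get $v_-\le\varphi\le v_+$ for $\theta<N/2$, that is,
\[
|\Lambda(\theta,x)-\theta\ell_0(x)-g(\theta)|\le\theta\beta^{-1}V(x)^{-\beta}.
\]
So the functions $\theta\mapsto\Lambda(\theta,x)-\theta\ell_0(x)$ converge to the $C^1$ function $g$ as $|x|\to\infty$. They are convex by Theorem \ref{convex}, and therefore their derivatives converge to $g'$. Since $h_x(z)=\alpha\ell_0(x)+h(V(x)z)$, equation (\ref{key}) gives
\[
h(V(x)m(\theta,x))\longrightarrow\alpha g'(\theta)=h(\eta(\theta)).
\]
As $h$ is a homeomorphism and $N$ is arbitrary, (\ref{far}) follows.

By (\ref{key}), $A^*(\theta,x)$ is the set of minimizers of $\chi(a)+aV(x)m(\theta,x)$. This gives the assertion on limit points. If $\chi=0$, take $\theta^*(x)=\inf\{\theta>0:m(\theta,x)>0\}$, which is finite by Theorem \ref{range}. It tends to $\alpha/(2\rho)$, because $m(\cdot,x)$ is increasing and $\eta$ changes sign at that point.
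\end{proof}

Thus, when $\chi=0$ and $\theta>\alpha/(2\rho)$, a hunter far from home moves as slowly as he can until about the time $\alpha^{-1}\log(2\rho\theta/\alpha)$, and as fast as he can afterwards. This limiting time depends neither on $\sigma$ nor on the available speeds.

\end{document}
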